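# Feedback Capacity of Parallel ACGN Channels and Linear Codes of Fixed Dimension: The Worst-Case Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the feedback capacity of $n$ parallel Gaussian channels with stable, minimum-phase ARMA$(p,q)$ noise is guaranteed by the best linear feedback code with an $m$-dimensional message. The gains may vary arbitrarily in time, and the Kalman filter schemes of Fang and Zhu are such codes with $m=n$. Let $\kappa=(n-1)(p+1)+q$. For $n\ge2$, the worst-case ratio of information rate to capacity, over all such noises and all powers, is at most $m/\kappa$. It equals $\min\{1,m/\kappa\}$ when $q\ge1$ and $q\in\{p,p+1\}$. In particular, dimension $n$ achieves capacity for every vector MA(1) noise but guarantees only the fraction $n/(2n-1)$ for vector ARMA$(1,1)$ noise. For fixed $n\ge2$ and arbitrary orders, we find the worst-case fraction with its sharp constant as $\max\{p,q\}/m\to\infty$. For a single channel with $q\ge p$, it is $(2+o(1))m/q$ in the same limit.

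## I. Introduction

Explicit feedback codes for additive colored Gaussian noise (ACGN) channels usually follow Schalkwijk and Kailath [3]: the message is a point of $\mathbb R^m$, and the encoder keeps sending linear functions of the receiver's estimation error [4]–[6]. Fang and Zhu [1] built such a code for $n$ parallel channels from a Kalman filter whose plant has $n$ states, whatever the order of the noise. They left the tightness of the resulting lower bound open. The capacity itself has since been expressed as a convex program by Sabag, Kostina and Hassibi [13].

Earlier work on the dimension $m$ mostly concerns sufficiency for a single channel. Ordentlich [12] and Liu and Elia [11] bounded the rank of the optimal message covariance. Kim [6] stated that dimension $\max\{p,q\}$ achieves capacity for nonwhite ARMA$(p,q)$ noise. A gap in his argument [7] has been closed by Fay and Sabag [8]; see also Su and Han [9]. In the other direction, Su, Han and Shamai [10] showed that a second-order scheme strictly outperforms every first-order scheme with constant gain ratio on certain AR(2) channels. We know of no earlier result that determines the worst-case loss when the dimension is too small.

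In this paper, we determine this loss, and hence how far any redesign of the scheme of [1] can go at the same dimension. Let $\eta_m(n,p,q)$ be the fraction of capacity that dimension $m$ guarantees for all stable, minimum-phase ARMA$(p,q)$ noises and all powers. Theorems 1 and 2 give the following values. In the last three rows, $n$ is fixed and $\max\{p,q\}/m\to\infty$.

| Channels | Orders | $\eta_m(n,p,q)$ |
|---|---|---|
| $n\ge2$ | $q\ge1$, $q\in\{p,p+1\}$ | $\min\{1,\ m/((n-1)(p+1)+q)\}$ |
| $n\ge2$ | $p\ge q$ | $(1+o(1))\,m/((n-1)p+q)$ |
| $n\ge2$ | $q\ge p$ | $(1+o(1))\,m/((n-\frac12)q+\frac12p)$ |
| $n=1$ | $q\ge p$ | $(2+o(1))\,m/q$ |

The particular design of [1] guarantees no positive fraction even for vector MA(1) noise, where another design of the same dimension is always optimal (Example 1). For ARMA$(p,p)$ noise of large order, correlation between the channels asymptotically halves what dimension $n$ guarantees (Corollary 2).

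Our approach is to compare the whitening filter on two circles. Capacity is governed by its size on the unit circle, whereas a message coordinate carrying $t$ nats per use is governed by its size on the circle of radius $\mathrm e^{-t}$. The denominators in the table measure how fast the filter can grow between the two.

Section II sets up the channel and the codes. Section III contains the results and their proofs, and Section IV lists the cases that remain open.

## II. Preliminaries

Random variables are real and are written in boldface. Logarithms are natural, and $\log^+x=\max\{\log x,0\}$. The variable $z$ is the unit delay, written $z^{-1}$ in [1]. The mean of $g$ over the circle $|z|=\rho$ is $\langle g\rangle_\rho$. We write $\|\cdot\|$ for the spectral norm, $\sigma_i$ for singular values, and $e_i$ for unit vectors. For $\chi=\sum_k\chi_kz^k$, we put $\|\chi\|_2^2=\sum_k|\chi_k|^2$.

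### A. Feedback Capacity

The channel is $\mathbf y_k=\mathbf x_k+\mathbf v_k\in\mathbb R^n$, $k\ge0$, with noiseless feedback and stationary noise

$$\mathbf v_k=\sum_{i=1}^pF_i\mathbf v_{k-i}+\widehat{\mathbf v}_k+\sum_{j=1}^qG_j\widehat{\mathbf v}_{k-j},\tag{1}$$

where $\widehat{\mathbf v}_k$ is white Gaussian with covariance $\widehat V\succ0$. As in [1], the matrices $F(z)=I-\sum F_iz^i$ and $G(z)=I+\sum G_jz^j$ are invertible for $|z|\le1$. The whitening filter $W=\widehat V^{-1/2}G^{-1}F=\sum_kW_kz^k$ maps $\mathbf v$ to white noise $\mathbf w$ of covariance $I$.

It is convenient to drop the normalization at $z=0$. Let $\mathcal W(n,p,q)$ be the set of all $W=G^{-1}F$, where $F$ and $G$ are real $n\times n$ polynomial matrices of degrees at most $p$ and $q$, invertible for $|z|\le1$. This set describes the same noises as (1). It is closed under left and right multiplication by constant invertible matrices.

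Let $C_{\mathrm f}(P)$ be the feedback capacity under total average power $P$ [2], [13]. A white input with covariance $\Pi$, $\operatorname{tr}\Pi\le P$, gives

$$C_{\mathrm f}(P)\ge\tfrac12\langle\log\det(I+W\Pi W^*)\rangle_1.\tag{2}$$

We also use the capacity formula of [13]. Suppose that

$$\mathbf s_{k+1}=\Phi\mathbf s_k+L\mathbf w_k,\qquad\mathbf v_k=H\mathbf s_k+D\mathbf w_k,\tag{3}$$

where $D$ is invertible and both $\Phi$ and $\Phi-LD^{-1}H$ are stable. For $Q=\begin{bmatrix}\Sigma&\Gamma\\ \Gamma^\top&U\end{bmatrix}\succeq0$, put

$$\operatorname{Ric}(Q)=\Phi\Sigma\Phi^\top+LL^\top-(\Phi\Gamma+L)(I+U)^{-1}(\Phi\Gamma+L)^\top .$$

Then

$$C_{\mathrm f}(P)=\max\Big\{\tfrac12\log\det(I+U):\ Q\succeq0,\ \Sigma\preceq\operatorname{Ric}(Q),\ \operatorname{tr}\big([-H\ \ D]\,Q\,[-H\ \ D]^\top\big)\le P\Big\}.\tag{4}$$

This is [13, Theorem 1], with its variable, the covariance of an input–state pair $(\mathbf x,\mathbf s)$, replaced by the covariance $Q$ of $(\mathbf s,\mathbf u)$, where $\mathbf u=D^{-1}(\mathbf x+H\mathbf s)$. For Gaussian $(\mathbf s,\mathbf u)$ and an independent $\mathbf w\sim\mathcal N(0,I)$,

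$$\operatorname{Ric}(Q)=\operatorname{Cov}(\Phi\mathbf s+L\mathbf w\mid\mathbf u+\mathbf w)=\operatorname{Cov}(\Phi\mathbf s-L\mathbf u\mid\mathbf u+\mathbf w).\tag{5}$$

Being a Schur complement, $\operatorname{Ric}(Q)$ is nondecreasing in $Q$.

### B. Linear Codes and the Kalman Filter

**Definition 1.** A *linear code of dimension $m$* and length $N$ has a message $\boldsymbol\theta\sim\mathcal N(0,I_m)$, independent of the noise, and inputs

$$\mathbf x_k=C_k\big(\boldsymbol\theta-\mathbb E[\boldsymbol\theta\mid\mathbf y_0,\dots,\mathbf y_{k-1}]\big),\qquad C_k\in\mathbb R^{n\times m}.$$

With the supremum taken over all gains satisfying $\sum_{k<N}\mathbb E|\mathbf x_k|^2\le NP$, define

$$R_m(P)=\liminf_{N\to\infty}\frac1N\sup I(\boldsymbol\theta;\mathbf y_0,\dots,\mathbf y_{N-1}),\qquad\eta_m(n,p,q)=\inf_{W\in\mathcal W(n,p,q),\ P>0}\frac{R_m(P)}{C_{\mathrm f}(P)}.$$

We have $R_m\le C_{\mathrm f}$ by [2]. The Kalman filter for a plant $(A,C)$ corresponds to $C_k=CA^k$, and Butman's signaling [4] to $m=1$. Any other encoder of the form $C_k\boldsymbol\theta$ plus a function of past outputs conveys the same information with at least as much power.

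For given gains, put

$$\widehat C_k=\sum_{i\le k}W_iC_{k-i},\qquad J_k=I+\sum_{i<k}\widehat C_i^\top\widehat C_i,\qquad\pi_k=\operatorname{tr}(C_kJ_k^{-1}C_k^\top).$$

**Proposition 1.**

(a) Every code has information at most $\frac12\log\det J_N$ and satisfies $\mathbb E|\mathbf x_k|^2\ge\pi_k$.

(b) If an infinite gain sequence has $\limsup\pi_k\le P$, then $R_m(P)\ge\liminf\frac1{2N}\log\det J_N$.

(c) If $m\le M$, then $\frac mMR_M\le R_m\le R_M$.

*Proof.* The outputs before time $k$ are equivalent to $C_i\boldsymbol\theta+\mathbf v_i$, $i<k$. Let $\widetilde J_k$ be the posterior precision matrix of $\boldsymbol\theta$. The information is $\frac12\log\det\widetilde J_N$, and $\mathbb E|\mathbf x_k|^2=\operatorname{tr}(C_k\widetilde J_k^{-1}C_k^\top)$.

Filtering by $W$ from rest gives the equivalent observations $\widehat C_i\boldsymbol\theta+\mathbf w_i+\mathbf r_i$, where $\mathbf r_i=-\sum_{l>i}W_l\mathbf v_{i-l}$. The sequence $\mathbf r$ is independent of $\mathbf w_0,\mathbf w_1,\dots$, so $\widetilde J_k\preceq J_k$. This proves (a).

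Since $W_l$ decays exponentially, $\sum_{i\ge i_0}\mathbb E|\mathbf r_i|^2\le\varepsilon$ for large $i_0$. If the gains are delayed by $i_0$ steps, discarding the first $i_0$ observations shows that $\widetilde J_{k+i_0}\succeq J_k/(1+\varepsilon)$. Silence during the last $2\varepsilon N$ steps restores the power constraint for large $N$. Letting $\varepsilon\to0$ proves (b).

For (c), take a code of dimension $M$. Let the columns of $O$ be orthonormal eigenvectors for the $m$ largest eigenvalues of $\widetilde J_N$. The gains $C_kO$ have precision matrices $O^\top\widetilde J_kO$, so they retain at least the fraction $m/M$ of the information. They use no more power, because $O(O^\top\widetilde J_kO)^{-1}O^\top\preceq\widetilde J_k^{-1}$. Finally, $R_m\le R_M$ follows by appending zero columns. ∎

## III. The Fraction of Feedback Capacity Guaranteed by a Given Dimension

We first bound the rate of every linear code, which leads to the exact formula. We then develop the estimates needed for general orders, and finish with special cases.

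### A. An Upper Bound for Time-Varying Gains

**Proposition 2.** Let $t>0$. If $\|W(z)\|\le1$ on $|z|=\mathrm e^{-t}$, then every linear code of dimension $m$ and power $P$, of any length, has information rate at most $\frac m2\log(\mathrm e^{2t}+P)$.

*Proof.* Let $\rho=\mathrm e^{-t}$, fix a unit vector $u\in\mathbb R^m$, and put $j_k=u^\top J_ku$. Then $j_{k+1}-j_k=|\widehat C_ku|^2$ and $|C_ku|^2\le\pi_kj_k$. Parseval's identity on $|z|=\rho$, applied to $W(z)\sum_{i<k}C_iuz^i$, gives

$$\sum_{i<k}\rho^{2i}|\widehat C_iu|^2\le\sum_{i<k}\rho^{2i}|C_iu|^2 .$$

Therefore

$$\rho^{2k}j_k\le1+\sum_{i<k}\rho^{2i+2}(j_{i+1}-j_i)\le1+\sum_{i<k}\rho^{2i+2}\pi_ij_i=:b_k .$$

It follows that $b_{k+1}\le(1+\rho^2\pi_k)b_k$. By Proposition 1(a), $\sum_{k<N}\pi_k\le NP$, so

$$j_N\le\prod_{k<N}(\mathrm e^{2t}+\pi_k)\le(\mathrm e^{2t}+P)^N .$$

This bounds every eigenvalue of $J_N$, and Proposition 1(a) completes the proof. ∎

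Suppose that $W_\infty$ is a uniform limit on $|z|\le1$ of members of $\mathcal W(n,p,q)$, and that $\|W_\infty\|\le1$ on $|z|=\mathrm e^{-t}$. Apply (2) and Proposition 2 to the approximants, rescaled by factors tending to one. For every $\Pi\succeq0$ with $\operatorname{tr}\Pi\le P$, we obtain

$$\eta_m(n,p,q)\le\frac{m\log(\mathrm e^{2t}+P)}{\langle\log\det(I+W_\infty\Pi W_\infty^*)\rangle_1}.\tag{6}$$

The limit $W_\infty$ may be singular. This lets correlated minimum-phase noise imitate channels with pure delays.

### B. The Exact Fraction

We need a vector version of the sufficiency results in [8], [9], [11], [12]. The first step of its proof corresponds to [13, Lemma 7], and the second is a perturbation of the kind used in [8].

**Proposition 3.** If $q\ge1$ and $q\in\{p,p+1\}$, then $R_\kappa=C_{\mathrm f}$ for $\kappa=(n-1)(p+1)+q$.

*Proof.* Put $F_i=0$ for $i>p$, and use the observer form

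$$\mathbf v_k=\mathbf s_k^{(1)}+\widehat{\mathbf v}_k,\qquad\mathbf s_{k+1}^{(i)}=\mathbf s_k^{(i+1)}+F_i\mathbf v_k+G_i\widehat{\mathbf v}_k\quad(1\le i\le q),\qquad\mathbf s_k^{(q+1)}=0 .$$

This is an observable model (3) with $nq$ states. The matrices $\Phi$ and $\Phi-LD^{-1}H$ are the block companion matrices of $F$ and $G$, so they are stable. If $q=p+1$, the last block row of $\Phi$ vanishes and $\dim\ker\Phi\ge n$.

*Step 1: equality in the Riccati constraint.* The feasible set of (4) is compact, since $\Sigma\preceq\Phi\Sigma\Phi^\top+LL^\top$ bounds $\Sigma$ and the power constraint then bounds $U$. Choose an optimizer $Q$ with the largest $\operatorname{tr}\Sigma$, and let $\Delta=\operatorname{Ric}(Q)-\Sigma$. Adding

$$\begin{bmatrix}I\\D^{-1}H\end{bmatrix}\Delta\begin{bmatrix}I\\D^{-1}H\end{bmatrix}^\top$$

to $Q$ leaves the power unchanged. By monotonicity, it preserves feasibility and optimality. Hence $\Delta=0$.

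*Step 2: rank.* Suppose that the complex range of $Q$ contains $(\xi,0)$, where $\Phi\xi=\nu\xi$ and $\xi\ne0$. Subtract $\varepsilon\operatorname{Re}(\xi\xi^*)$ from $\Sigma$. For small $\varepsilon$, this preserves $Q\succeq0$ and the objective. It increases $\operatorname{Ric}(Q)-\Sigma$ by $\varepsilon(1-|\nu|^2)\operatorname{Re}(\xi\xi^*)$, and lowers the power by $\varepsilon|H\xi|^2>0$. Adding a small multiple of $I$ to $U$ then improves the objective, which is a contradiction.

Thus the nullity of $Q$ is at least the dimension of any eigenspace of $\Phi$. Its rank is at most $nq+n-1$ if $q=p$, and at most $nq$ if $q=p+1$. Both numbers equal $\kappa$.

*Step 3: the code.* Write $Q=\begin{bmatrix}S\\Y\end{bmatrix}\begin{bmatrix}S\\Y\end{bmatrix}^\top$ with $\kappa$ columns. By (5) and Step 1,

$$SS^\top=(\Phi S-LY)(I+Y^\top Y)^{-1}(\Phi S-LY)^\top .$$

So there is an orthogonal $O$ such that $A=O(I+Y^\top Y)^{1/2}$ satisfies $SA=\Phi S-LY$. Also $A^\top A=I+Y^\top Y$.

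Choose the gains so that $\widehat C_k=YA^k$. The filter $W^{-1}$, driven from rest by this sequence, has state $\Phi^kS-SA^k$. Hence

$$C_k=(DY-HS)A^k+H\Phi^kS,\qquad J_k=(A^k)^\top A^k .$$

Since $\|A^{-1}\|\le1$, the power $\pi_k=\|C_kA^{-k}\|_{\mathrm F}^2$ tends to $\|DY-HS\|_{\mathrm F}^2\le P$. The rate is $\log|\det A|=\frac12\log\det(I+U)=C_{\mathrm f}(P)$, and Proposition 1(b) applies. ∎

**Theorem 1.** Let $n\ge2$ and $\kappa=(n-1)(p+1)+q$. For all $p,q\ge0$ and $m\ge1$,

$$\eta_m(n,p,q)\le\min\{1,m/\kappa\}.$$

Equality holds if $q\ge1$ and $q\in\{p,p+1\}$.

*Proof.* Fix $t>0$, put $\zeta=\mathrm e^tz$, and take

$$F=I+a\zeta^p\sum_{i=1}^{n-1}e_ie_{i+1}^\top,\qquad G=I-a\zeta^qe_ne_1^\top .$$

Both determinants equal one. Row $i<n$ of $G^{-1}F$ is $e_i^\top+a\zeta^pe_{i+1}^\top$, and row $n$ is $e_n^\top+a\zeta^qe_1^\top+a^2\zeta^{p+q}e_2^\top$. Divide rows $1$ and $n$ by $a^2$ and the other rows by $a$. As $a\to\infty$, these filters converge to

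$$W_\infty=\zeta^{p+q}e_ne_2^\top+\zeta^p\sum_{i=2}^{n-1}e_ie_{i+1}^\top .$$

On $|z|=\mathrm e^{-t}$, its norm is one. On $|z|=1$, its nonzero singular values are $\mathrm e^{(p+q)t}$, once, and $\mathrm e^{pt}$, $n-2$ times. With $P=\mathrm e^{2t}$ and $\Pi=(P/n)I$, (6) gives, for large $t$,

$$\eta_m\le\frac{m(2t+\log2)}{2\kappa t-(n-1)\log n}.$$

Let $t\to\infty$. The matching lower bound follows from Propositions 3 and 1(c). ∎

### C. Comparing the Whitening Filter on Two Circles

For general orders, counting dimensions no longer gives the right constant. Define

$$\delta=\begin{cases}(n-1)p+q,&n\ge2,\ p\ge q,\\(n-\frac12)q+\frac12p,&n\ge2,\ q\ge p,\\ \frac12q,&n=1,\ q\ge p.\end{cases}\tag{7}$$

Throughout this subsection, $t>0$ and $\rho=\mathrm e^{-t}$. We show that $R_m<mt$ forces $W$ to be small on average on $|z|=\rho$. We then carry this bound to the unit circle and convert it into a bound on capacity.

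The first tool is the link between linear codes and interpolation. For a single channel, it goes back to [5] and is developed in [9]. We need it for one entry of $W$, which may have zeros in the disc.

**Proposition 4.** Let $f$ be an entry of $W$. Let $\chi$ have complex coefficients, with $\chi(0)=0$ and $\|\chi\|_2^2\le P$. Let $a_1,\dots,a_M$ be a conjugation-invariant list of zeros of $1-\chi f$ in $|z|<1$, each listed at most as often as its multiplicity. Then

$$R_M(P)\ge\sum_l\log(1/|a_l|).$$

*Proof.* Let $f$ be the $(i,j)$ entry. Note that $a_l\ne0$ and $f(a_l)\ne0$. Take a real companion matrix $Z$ with eigenvalues $a_l$, and a real row $c$ such that $(Z,c)$ is observable. Use the gains $C_k=e_jcZ^{-k}$.

Row $i$ of $\widehat C_kZ^k$ tends to $\widehat c=cf(Z)$. Keeping only this row gives

$$(Z^k)^\top J_kZ^k\succeq\Xi+o(1),\qquad\Xi=\sum_{s\ge1}(Z^s)^\top\widehat c^\top\widehat c\,Z^s\succ0 .$$

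Hence the rate is at least $-\log|\det Z|$, and $\limsup\pi_k\le c\,\Xi^{-1}c^\top$.

Since $f(Z)\chi(Z)=I$, we have $c=\sum_{s\ge1}\chi_s\widehat cZ^s$. By Cauchy–Schwarz, $(cu)^2\le P\,u^\top\Xi u$ for every real $u$. Thus $c\,\Xi^{-1}c^\top\le P$, and Proposition 1(b) applies. ∎

The next proof averages Jensen's formula over a parameter, as in Cartan's identity from value distribution theory. Roots of a one-parameter family of equations also serve as the modes of a code in [14].

**Proposition 5.** Let $K_0=2\mathrm e^{18}$. Suppose that $R_m(P)<mt$, and put $\lambda=P/(K_0mt)$. Then every entry $f$ of $W$ satisfies

$$\big\langle\log^+(\sqrt\lambda\,|f|)\big\rangle_\rho\le K_0mt .$$

*Proof.* Consider a list as in Proposition 4 that lies in $|z|\le\rho$. If $M\ge m$, then $R_m\ge\frac mMR_M\ge mt$, which is excluded. Therefore

$$M<m\quad\text{and}\quad\sum_l\log(1/|a_l|)<mt.\tag{8}$$

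For $\chi$ with real coefficients, this applies to all the zeros in $|z|\le\rho$. Jensen's formula then gives $\langle\log|1-\chi f|\rangle_\rho\le mt$.

Let $\chi_0$ have real coefficients, with $\chi_0(0)=0$ and $\|\chi_0\|_2^2\le P/4$. Take $\chi=2\chi_0\cos\tau$ and average over $\tau$:

$$\langle\varphi(\chi_0f)\rangle_\rho\le mt,\qquad\varphi(w)=\frac1{2\pi}\int_0^{2\pi}\log|1-2w\cos\tau|\,\mathrm d\tau.\tag{9}$$

Write $w=\nu/(1+\nu^2)$ with $|\nu|\le1$. Jensen's formula gives $\varphi(w)=-\log|1+\nu^2|$. Since $|\nu|\le2|w|$,

$$\varphi(w)\ge\max\{\log|w|,\ -4|w|^2,\ -\log2\}.\tag{10}$$

*Case $mt\ge1$.* Take $\chi_0=\sqrt P\,z/2$. We have $\lambda\le P$ and $\varphi(w)\ge\log^+|w|-\log2$. So the mean to be bounded is at most $mt+t+2\log2\le4mt$.

*Case $mt<1$.* Consider the symmetric set $\Omega=\{\omega:\lambda|f(\rho\mathrm e^{\mathrm j\omega})|^2>1\}$. We first show that it is covered by few short arcs.

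Suppose that $\Omega\cap[t/2,\pi-t/2]$ contains $\lceil m/2\rceil$ points at mutual distances at least $t$. With their negatives, they form $M\in\{m,m+1\}$ points $\omega_l$ that are $t$-separated modulo $2\pi$. For such points, the Montgomery–Vaughan inequality [15] gives

$$\sum_{k=1}^N\Big|\sum_lu_l\mathrm e^{\mathrm jk\omega_l}\Big|^2\ge\Big(N-\frac{2\pi}t\Big)\sum_l|u_l|^2\qquad(u\in\mathbb C^M).$$

Take $N=\lceil(2\pi+1)/t\rceil\le9/t$ and $a_l=\rho\mathrm e^{\mathrm j\omega_l}$. The $M\times N$ matrix $V=(a_l^k)$ satisfies $VV^*\succeq\mathrm e^{-18}t^{-1}I$. So some polynomial $\chi$ satisfies $\chi(0)=0$, $\chi(a_l)=1/f(a_l)$, and

$$\|\chi\|_2^2\le\mathrm e^{18}tM\lambda\le P .$$

This contradicts (8).

Now take a maximal $t$-separated subset of $\Omega\cap[t/2,\pi-t/2]$, its negatives, and the points $0$ and $\pi$. These are at most $m+1$ points, and $\Omega$ lies within distance $t$ of them. Hence the $t$-neighborhood $\Omega'$ of $\Omega$ has normalized measure at most $4t(m+1)/(2\pi)\le2mt$.

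Let $h$ be the analytic function with real coefficients whose real part is the Poisson integral of the indicator of $\Omega'$. By Parseval's identity, $\|h\|_2^2\le4mt$. The Poisson kernel at radius $\rho$ is $\sinh t/(\cosh t-\cos x)$, which is at least $1/(1.01t)$ for $|x|\le t<1$. Thus $\operatorname{Re}h(\rho\mathrm e^{\mathrm j\omega})\ge1/4$ for $\omega\in\Omega$.

Take $\chi_0=12\sqrt\lambda\,zh$. Then $\|\chi_0\|_2^2\le576\lambda mt\le P/4$, and $|\chi_0(\rho\mathrm e^{\mathrm j\omega})|\ge\sqrt\lambda$ on $\Omega$. In (9), use the first bound of (10) on $\Omega$ and the second off $\Omega$. This gives

$$\big\langle\log^+(\sqrt\lambda|f|)\big\rangle_\rho\le mt+4\|\chi_0\|_2^2/\lambda\le2305\,mt.\qquad∎$$

For a filter $W$, define

$$\mu_W=\sum_i\log^+\sigma_i(W),\qquad E_W=\big(\det(I+W^*W)-1\big)^{1/2}.$$

By Cauchy–Binet, $E_W^2$ is the sum of the squared moduli of all minors of $W$ of orders $1,\dots,n$. Also $\mu_W\le\log^+E_W$.

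**Proposition 6.** In each case of (7), every $W\in\mathcal W(n,p,q)$ satisfies

$$\langle\mu_W\rangle_1\le2\langle\log^+E_W\rangle_\rho+\delta t .$$

*Proof.* Let $b=\det G$ and $d=nq$. For $|z|=1$ and $0<x<1$,

$$|1-xcz|^2-x|1-cz|^2=(1-x)(1-x|c|^2).$$

Apply this to the linear factors of $b$, with $c=0$ for any missing ones. It follows that, on $|z|=1$,

$$\gamma_s(z):=\log|b(\mathrm e^{-s}z)/b(z)|+ds/2$$

is nonnegative and nondecreasing in $s\ge0$. Its mean is $ds/2$. In the same way, $\log|\det F(z)/\det F(\rho z)|\le npt/2$. Hence

$$\log|\det W(z)|\le\log|\det W(\rho z)|+\gamma_t(z)+n(p-q)t/2.\tag{11}$$

By Cramer's rule for minors, $b$ times a minor of $W$ of order $j$ is, up to sign, the determinant of $j$ columns of $F$ and $n-j$ columns of $G$. It is therefore a polynomial of degree at most $d_j=jp+(n-j)q$.

*Case $n=1$, $q\ge p$.* Take positive parts in (11) and average.

*Case $n\ge2$, $q\ge p$.* Put $r=d_1\le d$. Then $|b|E_W$ is the Euclidean norm of a vector of polynomials of degree at most $r$, and it is positive on $|z|=\rho$. By the Fejér–Riesz theorem, it equals $|\alpha|$ on that circle, for a polynomial $\alpha$ of degree exactly $r$ with all its zeros in $|z|<\rho$. The maximum principle on the exterior of the circle gives $E_W\le|\alpha/b|$ on $|z|=1$.

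For $|z|=1$ and each zero $\zeta$ of $\alpha$,

$$\rho|z-\zeta|^2-|\rho z-\zeta|^2=(1-\rho)(\rho-|\zeta|^2)\ge0 .$$

Thus $\Lambda(z)=\log|\alpha(z)/\alpha(\rho z)|-rt/2$ is nonnegative, and its mean is $rt/2$. We obtain

$$\log E_W(z)\le\log E_W(\rho z)+\Lambda(z)+\gamma_t(z)-(d-r)t/2 .$$

Drop the last term, take positive parts, and average. This proves the claim, since $(d+r)/2=\delta$.

*Case $n\ge2$, $p>q$.* Write $\mu_W=\max_{0\le j\le n}\mu_j$, where $\mu_j=\log\|\wedge^jW\|$ and $\mu_0=0$. Let $h\ge0$ be the bounded harmonic function on $|z|>\rho$ with boundary values $\mu_W$. Then $\langle h\rangle_1=\langle\mu_W\rangle_\rho$. The matrix function

$$(\rho/z)^{d_j}\,\frac{b(z)\wedge^jW(z)}{b(\rho^2/z)}$$

is analytic on $|z|\ge\rho$, including infinity. Since $b$ is real, its norm on $|z|=\rho$ is $\mathrm e^{\mu_j}$. The maximum principle gives, on $|z|=1$,

$$\mu_j\le h+\gamma_{2t}+j(p-q)t .$$

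Use this for $j\le n-1$, and use (11) for $j=n$. Since $n/2\le n-1$,

$$\mu_W(z)\le h(z)+\mu_W(\rho z)+\gamma_{2t}(z)+(n-1)(p-q)t .$$

Averaging completes the proof, because $nq+(n-1)(p-q)=\delta$. ∎

**Proposition 7.** For $\lambda>0$, let $T=\langle\mu_{\sqrt\lambda W}\rangle_1$. Then

$$C_{\mathrm f}(P)\le\Big(\sqrt T+\sqrt{P/(2\lambda)}\Big)^2 .$$

*Proof.* By scaling, assume $\lambda=1$. Write $\mathbf v=\mathbf v'+\mathbf v''$ with independent stationary Gaussian terms, where the spectrum of $\mathbf v'$ is $(W^*W)^{-1}$ with its eigenvalues truncated at one. Revealing $\mathbf v''$ to both terminals leaves the channel $\mathbf y'=\mathbf x+\mathbf v'$.

Let $\overline{\mathbf v}_k$ be the prediction of $\mathbf v'_k$ from $\mathbf v'_0,\dots,\mathbf v'_{k-1}$, with error covariance $\Psi_k$. The log determinant of the limiting prediction error covariance is the mean log determinant of the spectrum [16], so $\log\det\Psi_k\ge-2T$. Since $\operatorname{Cov}(\mathbf v'_k)\preceq I$,

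$$\mathbb E|\overline{\mathbf v}_k|^2\le\operatorname{tr}(I-\Psi_k)\le-\log\det\Psi_k\le2T .$$

For any feedback code, $\mathbf x_k$ is independent of $\mathbf v'_k-\overline{\mathbf v}_k$. With $P_k=\mathbb E|\mathbf x_k|^2$, it follows that

$$\log\det\operatorname{Cov}(\mathbf y'_k)\le\mathbb E|\mathbf y'_k|^2-n\le P_k+2\sqrt{2TP_k}.$$

The information about the message is at most $\frac12\sum_k\big(\log\det\operatorname{Cov}(\mathbf y'_k)-\log\det\Psi_k\big)$. By concavity, this is at most $N(T+P/2+\sqrt{2TP})$. Fano's inequality completes the proof. ∎

### D. The Sharp Constant for Large Orders

We next construct functions that nearly attain the growth allowed by Proposition 6 when $q\ge p$.

**Proposition 8.** Let $0<\varepsilon<1/5$, and let $t>0$ be sufficiently small in terms of $\varepsilon$. For all integers $d\ge r\ge0$, there are real polynomials $\ell$ of degree one and $b$ of degree at most $d$, with $b\ne0$ on $|z|\le1$, such that $f=\ell^r/b$ satisfies

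$$|f|\le1\ \text{ on }|z|=\mathrm e^{-t},\qquad\langle\log^+|f|\rangle_1\ge(1-5\varepsilon)\frac{d+r}2\,t-5 .$$

*Proof.* Let $\mathcal I$ be the arc $|\omega|\le\varepsilon$ of the unit circle. Integrals over $\mathcal I$ are taken with respect to $\mathrm d\omega/2\pi$. We use a Chebyshev polynomial of this arc, corrected by a factor of low degree.

*Step 1: a harmonic function.* Put

$$\xi(z)=1+\frac{(1-z)^2}{2z\sin^2(\varepsilon/2)},\qquad u(z)=g(\xi(z))+\log|z|,$$

where $g(\xi)=\log|\xi+\sqrt{\xi^2-1}|\ge0$ is the Green function of the complement of $[-1,1]$. On the open disc, $\xi$ avoids $[-1,1]$. So $u$ is harmonic there, with a removable singularity at $0$. It is continuous and nonnegative on the closed disc.

By the Poisson formula, $u(\mathrm e^{-t+\mathrm j\omega})/\sinh t$ increases as $t\downarrow0$. In the interior of $\mathcal I$, we have $\xi=\cos\vartheta$, where

$$\vartheta(\omega)=2\arcsin\frac{\sin(\omega/2)}{\sin(\varepsilon/2)}$$

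increases from $-\pi$ to $\pi$. Since $g(\cos\vartheta)=|\operatorname{Im}\vartheta|$, the limit there is $\vartheta'(\omega)-1$. Its integral over $\mathcal I$ is $1-\varepsilon/\pi$.

By monotone convergence, we may fix $t_0<1$ so that $\psi(\omega)=u(\mathrm e^{-t_0+\mathrm j\omega})/\sinh t_0$ satisfies

$$\int_{\mathcal I}\psi\ge1-\varepsilon,\qquad u(\mathrm e^{-t+\mathrm j\omega})\ge t\psi(\omega)\quad\text{for all }\omega\text{ and }t\le t_0 .$$

The function $\psi$ is even, continuous and nonnegative. By the Weierstrass and Fejér–Riesz theorems, there is a real polynomial $B$, without zeros in the closed disc, such that $\big|\log|B(\mathrm e^{\mathrm j\omega})|+\psi(\omega)\big|\le\varepsilon$.

*Step 2: choice of $t$.* Let $\beta(z)=(\mathrm e^tz-\mathrm e^{-t})/(1-z)$. Then $|\beta|=1$ on $|z|=\mathrm e^{-t}$, and

$$|\beta(\mathrm e^{\mathrm j\omega})|^2=1+\frac{\sinh^2t}{\sin^2(\omega/2)},\qquad\langle\log|\beta|\rangle_1=t .$$

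Off $\mathcal I$, $\log|\beta|=O(t^2)$. Hence, for all sufficiently small $t\le t_0$,

$$\int_{\mathcal I}\log|\beta|\ge(1-\varepsilon)t,\qquad t\deg B\le\varepsilon,\qquad\log|B(\mathrm e^{-t+\mathrm j\omega})|\ge-\psi(\omega)-2\varepsilon .$$

*Step 3: the function.* Put $k=\lfloor(d-r)/(2+\varepsilon)\rfloor$. If $kt\ge1$, let

$$b_0(z)=z^k\,\mathcal T_k(\xi(z))\,B(z)^{\lfloor kt\rfloor},$$

where $\mathcal T_k$ is the Chebyshev polynomial. Then $b_0$ is a polynomial of degree at most $d-r$ with no zeros in the open disc. On $|z|=\mathrm e^{-t}$, we have $g(\xi)\ge t$, so $|\mathcal T_k(\xi)|\ge\sinh(kg(\xi))\ge\mathrm e^{kg(\xi)}/4$. On $\mathcal I$, we have $|\mathcal T_k(\xi)|\le1$. Consequently,

$$\log|b_0|\ge-2\varepsilon kt-\log4\ \text{ on }|z|=\mathrm e^{-t},\qquad-\int_{\mathcal I}\log|b_0|\ge(1-2\varepsilon)kt-1 .$$

If $kt<1$, take $b_0=1$, which satisfies the same two bounds.

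The function $f_0=\mathrm e^{-2\varepsilon kt}\beta^r/(4b_0)$ has modulus at most one on $|z|=\mathrm e^{-t}$, and

$$\langle\log^+|f_0|\rangle_1\ge\int_{\mathcal I}\log|f_0|\ge(1-\varepsilon)rt+(1-4\varepsilon)kt-1-\log4\ge(1-5\varepsilon)\frac{d+r}2t-4 .$$

Finally, take $f(z)=f_0(sz)$ with $s<1$ close to one. This moves the poles off the unit circle. The maximum principle preserves the upper bound, and by Fatou's lemma the mean decreases by at most one. ∎

**Theorem 2.** Suppose that $n\ge2$, or that $n=1$ and $q\ge p$. Let $\delta$ be given by (7).

(a) There is an absolute constant $K$ such that, for every $W\in\mathcal W(n,p,q)$, $P>0$ and $m\ge1$,

$$R_m(P)\ge\frac{m}{\big(\sqrt\delta+K\sqrt{n^3m}\big)^2}\,C_{\mathrm f}(P).$$

(b) For every $\varepsilon>0$, there is $\delta_0(\varepsilon)$ such that $\eta_m(n,p,q)\le(1+\varepsilon)m/\delta$ whenever $\delta\ge\delta_0(\varepsilon)$.

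In particular, $\eta_m(n,p,q)=(1+o(1))\,m/\delta$ as $\delta/(n^3m)\to\infty$.

*Proof.* (a) Take $t>R_m(P)/m$, and let $\lambda$ be as in Proposition 5. Let $g_*$ be the pointwise maximum of $\log^+(\sqrt\lambda|f|)$ over the entries $f$ of $W$. Then $\langle g_*\rangle_\rho\le n^2K_0mt$.

Put $\lambda'=\lambda/(2n^2)$ and $W'=\sqrt{\lambda'}\,W$. Since $\|W'\|_{\mathrm F}^2\le\mathrm e^{2g_*}/2$,

$$E_{W'}^2\le\sum_{j=1}^n\frac{\|W'\|_{\mathrm F}^{2j}}{j!}\le\mathrm e^{2ng_*}.$$

Proposition 6 gives $\langle\mu_{W'}\rangle_1\le(\delta+2n^3K_0m)t$. Also $P/(2\lambda')=n^2K_0mt$. By Proposition 7,

$$C_{\mathrm f}(P)\le\big(\sqrt\delta+3\sqrt{K_0n^3m}\big)^2t .$$

Let $t\downarrow R_m(P)/m$.

(b) For $n\ge2$ and $p\ge q$, this follows from Theorem 1, since $\kappa\ge\delta$. Assume now that $q\ge p$ and $q\ge1$. Take $f=\ell^r/b$ from Proposition 8 with $d=nq$, where $r=0$ if $n=1$, and $r=p+(n-1)q$ if $n\ge2$. In both cases, $(d+r)/2=\delta$.

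We claim that $W_\infty=fe_1e_1^\top$ is admissible in (6). For $n=1$, $f=1/b$ itself belongs to $\mathcal W(1,p,q)$.

For $n\ge2$, expand $b=\sum_{i=1}^nb_i\ell^{(i-1)q}$ with $\deg b_i\le q$. Let $G$ have first column $(b_1,\dots,b_n)^\top$ and $j$th column $e_j-\ell^qe_{j-1}$ for $j\ge2$. The row $c=(1,\ell^q,\dots,\ell^{(n-1)q})$ satisfies $cG=be_1^\top$. Hence $\det G=b$ and $e_1^\top G^{-1}=c/b$.

Let $F$ have first column $ae_1+\ell^pe_n$, with $a\ne0$, and remaining columns $e_2,\dots,e_n$. Then $\det F=a$, and the $(1,1)$ entry of $G^{-1}F$ is $(\ell^r+a)/b$. Multiply $G^{-1}F$ on both sides by $\operatorname{diag}(1,s,\dots,s)$, let $s\to0$, and then let $a\to0$. This proves the claim.

Now take $P=\varepsilon t<1$ and $\Pi=Pe_1e_1^\top$. Since $\log(1+P|f|^2)\ge2\log^+|f|+\log P$, (6) gives, for large $\delta$,

$$\eta_m\le\frac{m(2+\varepsilon)t}{2(1-5\varepsilon)\delta t-10+\log(\varepsilon t)}.$$

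Here $t$ depends only on $\varepsilon$. The result follows after rescaling $\varepsilon$. ∎

### E. Codes of Dimension $n$ and Other Special Cases

We now return to the dimension used in [1].

**Corollary 1.** For $n\ge2$,

$$\eta_n(n,0,1)=1,\qquad\eta_n(n,p,p)=\frac n{np+n-1}\quad(p\ge1).$$

For $n\ge3$, dimension $n$ achieves capacity for all of $\mathcal W(n,p,q)$ and all powers if and only if $p=0$ and $q\le1$.

*Proof.* Apply Theorem 1, noting that $\mathcal W(n,0,0)\subset\mathcal W(n,0,1)$. For $n\ge3$, all other orders have $\kappa>n$. ∎

Thus the optimality of one dimension for scalar ARMA$(1,1)$ noise [6], [9] does not extend to one dimension per channel. We next consider the independent noises of [1, Corollary 1].

**Corollary 2.** Fix $n\ge2$ and let $p\to\infty$. Over $n$ independent scalar ARMA$(p,p)$ noises and all powers, the infimum of $R_n/C_{\mathrm f}$ is $(2+o(1))/p$. With correlated noises allowed, it is $(1+o(1))/p$.

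*Proof.* For independent noises, $C_{\mathrm f}(P)$ is the maximum, over power allocations, of the sum of the individual feedback capacities. Indeed, the output entropy is subadditive, and each channel sees the other noises as independent randomness at its encoder. Assigning one dimension to each channel and applying Theorem 2(a) gives the lower bound.

For the upper bound, take $W=fI$, with $f$ from Proposition 8 for $d=p$ and $r=0$. Apply Proposition 2 and (2) with $P=\varepsilon t$ and $\Pi=(P/n)I$. The last assertion follows from Corollary 1. ∎

**Example 1.** Let $n\ge2$, $p=0$, $q=1$, $\widehat V=I$, and $G_1=a(e_1e_2^\top-e_2e_1^\top)$ with $0<a<1$. The bound of [1, Theorem 2] maximizes $\sum_l\frac12\log(1+P_l)$ subject to

$$\sum_lP_l\,|(I+\lambda_l^{-1}G_1)u_l|^2=P,$$

where $\lambda_l=\pm\sqrt{1+P_l}$ and the $u_l$ are real and orthonormal. Since $G_1$ is skew-symmetric, every weight is at least one. The bound is therefore at most $P/2$.

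The smallest eigenvalue of the noise spectrum is $(1-a)^2$, so water-filling gives $C_{\mathrm f}(P)\ge(1-o(1))P/(2(1-a)^2)$ as $P\to0$. Letting $a\to1$ shows that the bound of [1] can be an arbitrarily small fraction of capacity. On the same channels, the $n$-dimensional code of Proposition 3 achieves capacity.

**Example 2.** Let $n=1$ and fix $m$. Take $W=f$ from Proposition 8 with $r=0$, and let $P=\varepsilon t$. Then $R_m(P)\le2mt$, while $C_{\mathrm f}(P)\to\infty$ as $d\to\infty$. Since $t$ may be arbitrarily small, the capacity can be arbitrarily large while every code of dimension $m$ has arbitrarily small rate.

The Taylor polynomials of $f$ converge uniformly on the closed disc and eventually have no zeros there. So the same conclusion holds for autoregressive noise of large order. The suboptimality of first-order coding found in [10] thus persists under arbitrary time-varying gains, and its factor is unbounded as the order grows.

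## IV. Conclusion

We have determined the fraction of feedback capacity that linear codes of a given dimension guarantee on $n\ge2$ parallel ARMA channels. The answer is exact when $q\ge1$ and $q\in\{p,p+1\}$, and is asymptotically sharp for fixed $n$ as $\max\{p,q\}/m\to\infty$. These are worst-case statements: the extremal noises have very large dynamic range, and the constant $K$ in Theorem 2 is large.

Three questions remain open: the exact value of $\eta_m$ at the other finite orders, the sharp constant for a single channel with $p>q$, and whether dimension two always suffices for two channels with AR(1) noise.
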